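# Minimax Exponents of Prediction Accuracy Measures for a Nonlinear Location Model under Bounded Follow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportion of the variance of an event time that is explained by covariates depends on events that occur after the study has closed. We determine how fast it can be estimated from bounded follow-up in the model $Y=\mu(X)+\varepsilon$. Here $\mu$ is an unknown, unbounded, $k$-smooth function of $d$ covariates, the covariate and error densities are smooth and unknown, and $X$, $\varepsilon$ and the censoring time are independent. Under moment and tail conditions, the local minimax rate is $n^{-\kappa+o(1)}$, where $\kappa$ is the smallest of $1/2$, $4k/(4k+d)$ and two explicit tail indices. Around a linear model with normal covariates, normal errors and coefficient of determination $\rho^2$,
$$\kappa=\min\Big\{\rho^2,\ 1-\rho^2,\ \frac{4k}{4k+d}\Big\},$$
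whatever the length of follow-up. If the errors are extreme-value instead, bounded follow-up costs nothing in the exponent. If they are logistic, no polynomial rate is possible. The upper bound rests on a two-way variance decomposition and does not require the tail indices to be known.

## 1. Introduction

This paper asks how much a study of bounded duration can reveal about the predictability of an event time. Let $Y$ be the event time on a real-valued scale, such as the logarithmic one, and let $X$ be a covariate vector. The nonparametric coefficient of determination is
$$\rho^2_{NP}=\frac{\mathrm{var}\{E(Y|X)\}}{\mathrm{var}(Y)}.$$
For a prediction function $m$, Li and Wang (2016) proposed the pair
$$\rho_m^2=\mathrm{corr}^2\{Y,m(X)\},\qquad \lambda_m^2=\frac{(1-\rho_m^2)\,\mathrm{var}(Y)}{E\{Y-m(X)\}^2},$$
and noted that $\rho^2_{NP}$ is the maximum of $\rho^2_m$ over $m$. They estimated the pair from right-censored data by inverse probability weighting. Consistency for $\rho^2_{NP}$ under a correct model was a principal argument in favor of their $R^2$ over earlier measures (Korn and Simon, 1990; Graf et al., 1999; Schemper and Henderson, 2000).

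Weighting requires every event to have some chance of being observed, which fails when follow-up ends at a finite time $\tau$. If all survivors are censored at $\tau$, the weighted $R^2$ converges to the squared correlation conditional on $Y\le\tau$. In a normal linear model with $\rho^2_{NP}=0.5$ and half of the events observed, the limit is $0.27$. One may adopt a conditional target (Rava and Xu, 2020), but its value then depends on the length of the study. Cox's model does not restore the original target, because the baseline hazard beyond $\tau$ does not enter the likelihood.

A location model can restore it, because high-risk subjects display the upper tail of the error before $\tau$. Van Keilegom and Akritas (1999) developed this transfer of tail information. For the linear model, Ding and Nan (2015) proved that the intercept is consistently estimable when a covariate is unbounded. Lewbel and Linton (2002) and Chen, Dahl and Khan (2005) estimated a nonparametric regression function at a point under fixed censoring. The last paper recovers the location from observable conditional quantiles, an idea that we also use. It is known from other models that parameters identified in the tails have rates governed by relative tail weights (Andrews and Schafgans, 1998; Khan and Tamer, 2010).

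Without censoring, Doksum and Samarov (1995) estimated $\rho^2_{NP}$ at the root-$n$ rate for smooth regressions. For rough ones, the exponent $4k/(4k+d)$ is familiar from integral functionals and variance estimation (Birgé and Massart, 1995; Robins et al., 2008; Shen et al., 2020). To our knowledge, no rate has been established for $\rho^2_{NP}$ in a nonparametric model with bounded follow-up.

Our first goal is to find the minimax exponent for $\rho^2_{NP}$ in the location model with independent censoring, for every smoothness $k>0$ and every dimension. Under conditions (C1)–(C4) below, bounded follow-up creates exactly two new obstacles. Large errors are seen only in rare high-risk subjects, and large values of $\mu$ are seen only through rare early events. Around the normal linear model these obstacles have exponents $\rho^2$ and $1-\rho^2$. Root-$n$ estimation is therefore impossible there whenever $\rho^2\neq1/2$, however smooth $\mu$ is.

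Our second goal is to treat a given bounded prediction function. Under the same conditions, $\rho_m^2$ and $\lambda_m^2$ can be estimated with the same exponent. It is optimal for a nonzero $\rho^2_m$ when $k\ge d/4$.

Section 2 introduces the model and a two-way variance decomposition. Section 3 defines the sample measure and states the main results. Examples follow in Section 4 and closing remarks in Section 5. All proofs are in the Appendix.

## 2. Population Measures under Bounded Follow-Up

### 2.1 The Model and Its Tail Indices

Let
$$Y=\mu(X)+\varepsilon,\qquad X\in\mathbb R^d,$$
where $X$, $\varepsilon$ and the censoring time $C$ are mutually independent. We observe $n$ independent copies of $(T,\delta,X)$, with $T=\min(Y,C)$ and $\delta=I(Y\le C)$. Follow-up is bounded: $C\le\tau<\infty$. Put $G(t)=P(C>t)$, and let $\tau_0$ be any known number with $G(\tau_0)>0$.

The error need not be centered. It has density $f$, distribution function $F$, survival function $S$ and quantile function $q$. With $V_\mu=\mathrm{var}\{\mu(X)\}$ and $V_\varepsilon=\mathrm{var}(\varepsilon)$,
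$$\rho^2_{NP}=V_\mu/(V_\mu+V_\varepsilon).$$

Fix $k>0$ and let $K=\max(\lceil k\rceil,2)$. The Hölder norm $\|\cdot\|_{C^k}$ is the maximum of the supremum norms of the derivatives of order less than $k$ and the Hölder constants, with exponent $k-\lceil k\rceil+1$, of those of order $\lceil k\rceil-1$. For $r\ge1$, define
$$J_r(f)=\max_{0\le i\le K}\Big(\int|f^{(i)}/f|^rf\Big)^{1/r}.$$

We work around a reference model $(\mu_0,f_0)$, under the following conditions.

**(C1)** $X$ has a bounded, positive, infinitely differentiable density $\varphi$. Each partial derivative of $\log\varphi$ grows at most polynomially, and $Ee^{c|X|}<\infty$ for some $c>0$.

**(C2)** $\mu_0$ is unbounded above and below. Its $C^k$ norm on the unit ball around $x$ grows at most polynomially in $|x|$.

**(C3)** $f_0$ is positive, is $K$ times continuously differentiable and has moments of all orders. Moreover, $J_r(f_0)<\infty$ for all $r$.

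**(C4)** When $\varepsilon$ has density $f_0$, the following limits exist and are the same for all real $c$:
$$\gamma_1=\lim_{t\to\infty}\frac{\log P(\varepsilon>t)}{\log P\{\varepsilon>t,\ \mu_0(X)<c-t\}},\qquad
\gamma_2=\lim_{t\to\infty}\frac{\log P\{\mu_0(X)>t\}}{\log P\{\mu_0(X)>t,\ \varepsilon<c-t\}}.$$

**Definition 2.1.** For $b>0$, the neighborhood $\mathcal N_b$ consists of all $(\mu,f)$, with $f$ positive and $K$ times continuously differentiable, such that
$$\|\mu-\mu_0\|_{C^k}\le b,\qquad \sup_u|q(u)-q_0(u)|\le b,\qquad J_r(f)\le2J_r(f_0)\ \text{ for all }r.$$
Its exponent is
$$\kappa=\min(\gamma_0,\gamma_1,\gamma_2),\qquad\text{where }\ \gamma_0=\min\Big(\frac12,\frac{4k}{4k+d}\Big).$$

### 2.2 A Two-Way Variance Decomposition

The conditional $u$-quantile of $Y$ is $\mu(x)+q(u)$. We arrange these quantiles in an additive table whose rows are cells in $x$ and whose columns are bands in $u$.

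For an integer $\ell\geq1$ and $z\in\mathbb Z^d$, the *cell* $A_z=\{z+[0,1)^d\}/\ell$ has probability $a_z$. Let $E_z$ denote expectation given $X\in A_z$. Let $\mu_z$ and $v_z$ be the corresponding mean and variance of $\mu(X)$.

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. The functions
$$w_j(u)=\chi(\mathrm{logit}\,u-j+1)-\chi(\mathrm{logit}\,u-j),\qquad j\in\mathbb Z,$$
sum to one, and $w_j$ is supported on the *band* $\{u:|\mathrm{logit}\,u-j|\le1\}$. Put $\pi_j=\int_0^1w_j$, so that $\pi_j\asymp e^{-|j|}$. Let $U_j$ have density $w_j/\pi_j$ and distribution function $W_j$. Let $q_j$ and $\tilde v_j$ be the mean and variance of $q(U_j)$.

Call the block $(z,j)$ *visible* if $\tau_0-\ell\le\mu(x)+q(u)\le\tau_0$ for all $x$ in the cell and all $u$ in the band. Define
$$H_j(y,x)=W_j\{F(y-\mu(x))\},\qquad \Gamma_{zj}(y,y')=E_z\{H_j(y,X)H_j(y',X)\}.$$
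With all integrals taken over $[\tau_0-\ell,\tau_0]$, put
$$I_1=\int\Gamma_{zj}(y,\tau_0)\,dy,\quad I_2=\iint\Gamma_{zj}(y,y')\,dy\,dy',\quad I_3=\int2(\tau_0-y)\Gamma_{zj}(y,\tau_0)\,dy.\tag{1}$$
These three numbers involve the conditional law of $Y$ only up to time $\tau_0$.

**Lemma 2.1.**

(a) *(Variance decomposition)*
$$\begin{aligned}
2V_\mu&=\sum_{z,z'}a_za_{z'}\{(\mu_z-\mu_{z'})^2+v_z+v_{z'}\},\\
2V_\varepsilon&=\sum_{j,j'}\pi_j\pi_{j'}\{(q_j-q_{j'})^2+\tilde v_j+\tilde v_{j'}\}.
\end{aligned}\tag{2}$$

(b) *(Block decomposition) If $(z,j)$ is visible, then*
$$\mu_z+q_j=\tau_0-I_1,\qquad v_z=I_2-I_1^2,\qquad \tilde v_j=I_3-I_2.\tag{3}$$

Thus two rows can be compared through any column that is visible in both. Likewise, two columns can be compared through any row in which both are visible.

**Remark 2.1** (Geometric interpretation). The visible part of the table lies below the line $\mu+q=\tau_0$. A column with $q\approx t$ can be read only in rows with $\mu$ below about $-t$. Those blocks contain no data once their probability falls below $1/n$, and at that point the column has probability about $n^{-\gamma_1}$. Exchanging rows and columns gives $n^{-\gamma_2}$.

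## 3. Sample Measures for Right-Censored Data

When $\mu$ is rough, a plug-in estimate of $\Gamma_{zj}$ is too biased. We correct it by a third-order expansion, following Kerkyacharian and Picard (1996) and Robins et al. (2008). The next lemma is the version we need. Write $\mathcal Q=[-1,2]^d$.

**Lemma 3.1.** *Let $p:\mathcal Q\to[0,30]^2$ have $C^k$ norm at most $B$, and let $N\ge1$. Let $\nu_0,\dots,\nu_3$ be independent $\mathbb R^2$-valued random measures on $\mathcal Q$ with mean $p(u)\,du$. Suppose that each is a sum of i.i.d. random point masses with weights in $[0,B/N]^2$. Let $|\omega|\le B$, and let $\Phi:\mathbb R^2\to\mathbb R$ have derivatives up to order four bounded by $B$. Then there is a statistic $\hat\Gamma$, computed from $(\nu_0,\dots,\nu_3,k,N,\omega,\Phi)$, such that*
$$E\Big|\hat\Gamma-\int_{[0,1]^d}\omega\,\Phi(p)\Big|\le B'N^{-\gamma_0},$$
*where $B'$ depends only on $(B,k,d)$.*

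Fix $\eta\in(0,1)$ and split the sample into six equal parts. In the construction and its analysis, $n$ denotes the size of one part, which changes no exponent. Put $\ell=\lceil n^\eta\rceil$. Retain the cells with $|z|_\infty\le\ell\log^2n$ and the bands with $|j|\le\log n$.

*Weights.* From the first part, compute the Kaplan–Meier estimate $\hat G$ of $G$ and the cell frequencies $\hat a_z$. The density of $\ell X-z$ is $\varphi_z(u)=\ell^{-d}\varphi\{(z+u)/\ell\}$. Estimate it on $\mathcal Q$ by the orthogonal series estimate $\hat\varphi_z$ based on polynomials of degree at most $K+\lceil2/\eta\rceil$. For the other subjects and for $y\le\tau_0$, define
$$D_i^-(y)=\frac{\delta_iI(T_i\le y)}{\hat G(T_i-)},\qquad D_i^+(y)=\frac{I(T_i>y)}{\hat G(y)}.$$

*Selection of blocks.* From the second part, compute
$$\hat P_z^\pm(y)=(n\hat a_z)^{-1}\sum_iD_i^\pm(y)I(X_i\in A_z).$$
A retained block $(z,j)$ is *accepted* if
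$$n\hat a_z\pi_j\ge\ell\qquad\text{and}\qquad\hat P_z^-(\tau_0)\ge e^{j+4}\hat P_z^+(\tau_0).\tag{4}$$

*Estimation within an accepted block.* If $j\le0$, use the sign $-$ and put $\Phi_j(v)=W_j(e^{-|j|}v)$. If $j>0$, use the sign $+$ and put $\Phi_j(v)=W_j(1-e^{-|j|}v)$. Let
$$s(y)=\max\{e^{-|j|},\ \hat P_z^\pm(y)/10\}.$$
From each of the last four parts, form the measure that puts mass
$$\frac1{n\hat\varphi_z(u_i)}\Big(\frac{D_i^\pm(y)}{s(y)},\frac{D_i^\pm(y')}{s(y')}\Big)$$
at each point $u_i=\ell X_i-z$ lying in $\mathcal Q$. Apply Lemma 3.1 with $N=n\hat a_z\pi_j$, $\omega=\hat\varphi_z/\hat a_z$ and $\Phi(v,v')=\Phi_j(v)\Phi_j(v')$. Truncate the result to $[0,1]$ and call it $\hat\Gamma_{zj}(y,y')$. Substitution in (1) and (3) gives estimates of $\mu_z+q_j$, $v_z$ and $\tilde v_j$.

**Definition 3.1.** For two retained cells $z,z'$, estimate $\mu_z-\mu_{z'}$, $v_z$ and $v_{z'}$ from the band with the largest $\pi_j$ that is accepted with both. For two retained bands $j,j'$, estimate $q_j-q_{j'}$, $\tilde v_j$ and $\tilde v_{j'}$ from the cell with the largest $\hat a_z$ that is accepted with both. Use zero when there is no such band or cell. Insert these estimates and the $\hat a_z$ in (2), sum over retained indices, and take positive parts to obtain $\hat V_\mu$ and $\hat V_\varepsilon$. The sample measure is
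$$R^2_\eta=\hat V_\mu/(\hat V_\mu+\hat V_\varepsilon).$$
Any undefined quantity is set to zero.

Apart from the data, $R^2_\eta$ uses only $k$, $\tau_0$ and $\eta$.

**Theorem 3.1.** *Assume the model of Section 2.1 and (C1)–(C4), and let $b>0$.*

(a) *(Upper bound) There is a constant $c_d$, depending only on $d$, such that for every $\eta\in(0,1)$,*
$$\sup_{\mathcal N_b}P\big(|R^2_\eta-\rho^2_{NP}|>n^{-\kappa+c_d\eta}\big)\to0.$$

(b) *(Lower bound) For every $\kappa'>\kappa$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde R^2}\ \sup_{\mathcal N_b}P\big(|\tilde R^2-\rho^2_{NP}|>n^{-\kappa'}\big)\ge\frac12.$$
*The infimum is over all estimators, including those that use $\varphi$, $G$, $\mu_0$ and $f_0$.*

**Theorem 3.2.** *In addition, let $m$ be a fixed bounded prediction function with $\mathrm{var}\{m(X)\}>0$.*

(a) *There are estimators of $\rho_m^2$ and $\lambda_m^2$ that satisfy the bound in Theorem 3.1(a).*

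(b) *If $\mathrm{cov}\{\mu_0(X),m(X)\}\ne0$, the bound in Theorem 3.1(b) holds for $\rho_m^2$ whenever $\kappa'>\min(1/2,\gamma_1,\gamma_2)$. In particular, $\kappa$ is the minimax exponent for $\rho_m^2$ when $k\ge d/4$.*

**Remark 3.1.** The exponent depends on neither $\tau$ nor $G$. Extending the study to a later fixed date therefore cannot improve the minimax rate by a power of $n$.

**Remark 3.2.** The index $\gamma_2$ is the price of nonlinearity. In a linear model, $V_\mu$ is determined by the covariance of $X$ and the slopes, and the slopes can be learned from typical subjects. In a nonlinear model, the variance contributed by low-risk subjects must be learned from their own events.

## 4. Examples

In each example $X$ is nondegenerate normal and $\mu_0(x)=\beta^Tx$, with $s^2=\mathrm{var}(\beta^TX)>0$. Conditions (C1)–(C4) hold in all three. The neighborhood $\mathcal N_b$ contains nonlinear regressions and error laws outside the parametric family.

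**Example 1** (Log-normal event times). Let $f_0$ be normal with variance $\sigma^2$, and put $\rho^2=s^2/(s^2+\sigma^2)$. The log tail probabilities of $\varepsilon$ and $\mu_0(X)$ are asymptotic to $-t^2/(2\sigma^2)$ and $-t^2/(2s^2)$. Hence
$$\gamma_1=\frac{\sigma^{-2}}{\sigma^{-2}+s^{-2}}=\rho^2,\qquad\gamma_2=1-\rho^2,\qquad\kappa=\min\Big\{\rho^2,\,1-\rho^2,\,\frac{4k}{4k+d}\Big\}.$$
The explained variance of the reference model thus governs the rate at which explained variance can be estimated near it. If $k\ge d/4$ and $\rho^2$ is $0.2$ or $0.8$, the rate is $n^{-1/5+o(1)}$.

**Example 2** (Weibull event times). Let $S_0(t)=\exp(-e^{t/\sigma})$, so that the reference model is also a Cox model. The upper tail of the error is doubly exponential and its lower tail is exponential. Therefore $\gamma_1=\gamma_2=1$ and $\kappa=\gamma_0$. Our lower bounds involving $\gamma_0$ hold even for uncensored data, so bounded follow-up causes no loss in the exponent.

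**Example 3** (Log-logistic event times). If $f_0$ is logistic, then $\gamma_1=0$. No estimator converges at a polynomial rate uniformly over $\mathcal N_b$.

## 5. Discussion

In the nonparametric location model, the minimax exponent for explained variance under bounded follow-up is the smallest of a smoothness index and two tail indices. One construction comes arbitrarily close to it in every regime, without knowledge of the tail indices.

The results have several limitations. They determine exponents and leave subpolynomial factors open, and these factors may matter at realistic sample sizes. The estimator was built to establish the rate, and we have not studied it numerically. Extrapolation relies on the location structure, which cannot be checked beyond $\tau$, and on an unbounded regression function. The identities $\gamma_1=\rho^2$ and $\gamma_2=1-\rho^2$ come from the normal reference model, since in general the indices describe tails and not variances.

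Covariate-dependent censoring, rough covariate densities and adaptation to $k$ are not covered. For $\rho_m^2$, our two bounds do not meet when $\gamma_0<\min(1/2,\gamma_1,\gamma_2)$. For $\lambda_m^2$ we give only an upper bound.

## Appendix. Proofs

PROOF OF LEMMA 2.1. (a) Twice a variance is the expected squared difference of two independent copies. For $\mu(X)$, condition on the two cells. For $\varepsilon$, use the fact that its law is the mixture of the laws of $q(U_j)$ with weights $\pi_j$.

(b) The function $H_j(\cdot,x)$ is the distribution function of $\mu(x)+q(U_j)$. In a visible block this variable lies in $[\tau_0-\ell,\tau_0]$. Hence $H_j(\tau_0,x)=1$, and
$$\int H_j(y,x)\,dy=\tau_0-\mu(x)-q_j,\qquad\int2(\tau_0-y)H_j(y,x)\,dy=\{\tau_0-\mu(x)-q_j\}^2+\tilde v_j.$$
Apply $E_z$ to these identities and to the square of the first. $\square$

PROOF OF LEMMA 3.1. Constants depend only on $(B,k,d)$. Take a bounded kernel on $[-1,1]^d$ with integral one and vanishing moments of orders $1,\dots,\lceil k\rceil$. For $M\ge1$, let $\mathcal K_M$ denote convolution with this kernel at bandwidth $M^{-1/d}$. On $[0,1]^d$ we have $\mathcal K_Mp-p=O(M^{-k/d})$. Each coordinate $\xi$ of a noise measure $\nu_i-p\,du$ satisfies
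$$E\Big(\int\psi\,d\xi\Big)^2=O\big(N^{-1}\|\psi\|_2^2\big),\qquad E\{\mathcal K_M\xi(u)\}^2=O(M/N).\tag{A.1}$$

Let $\hat p$ be $\mathcal K_{M_0}\nu_0$ truncated to $[0,30]^2$, where $M_0=N^{d/(2k+d)}$. The fourth moment formula for independent sums gives
$$E|\hat p(u)-p(u)|^4=O\{M_0^{-4k/d}+(M_0/N)^2\}=O(N^{-4k/(2k+d)})=O(N^{-\gamma_0}).$$
Expand $\Phi(p)$ around $\hat p$ to third order. The remainder has the required size, and the constant term is known. Given $\nu_0$, it remains to estimate finitely many integrals $\int_{[0,1]^d}\tilde\omega\Delta_1\Delta_2\Delta_3$. Here $\tilde\omega$ is known and bounded, and each $\Delta_i$ is either a coordinate of $p-\hat p$ or the constant 1.

Put
$$M_1=N,\qquad M_3=\max(N,N^{2d/(4k+d)}),\qquad M_2=(M_1M_3)^{1/2}.$$
Then $M_3\le N^2$, $M_3^{-2k/d}\le N^{-\gamma_0}$ and $M_3/N^2=N^{-2\gamma_0}$. Write
$$p-\hat p=(\mathcal K_{M_1}p-\hat p)+(\mathcal K_{M_2}-\mathcal K_{M_1})p+(\mathcal K_{M_3}-\mathcal K_{M_2})p+(p-\mathcal K_{M_3}p).$$
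Assign levels 1 to 4 to these four pieces, and level 1 to the constant 1. All pieces are bounded, and a piece of level $r\ge2$ is $O(M_{r-1}^{-k/d})$.

Expand the product $\Delta_1\Delta_2\Delta_3$, and let $r_1\le r_2\le r_3$ be the ordered levels of a term. We discard two kinds of terms:

- those with $r_2=4$, which are $O(M_3^{-2k/d})$;
- those with $r_2=3$ and $r_1\ge2$, which are $O\{(M_1M_2^2)^{-k/d}\}$.

Since $M_1M_2^2=N^2M_3\ge M_3^2$, both kinds are $O(N^{-\gamma_0})$.

Every other term has at most one factor of level 4 and satisfies $M_{r_1}M_{r_2}\le NM_3$. Estimate it by replacing $p$ with $\nu_i$ in the piece that comes from $\Delta_i$. At most one factor becomes a measure, so the integral is well defined.

The error is a sum of at most seven integrals, in each of which a nonempty set of factors is replaced by noise. Condition on everything except a noise factor of highest level. The smoothing operators are uniformly bounded on $L_2$, by Young's inequality. Apply the first bound in (A.1) to that factor and the second to the other noise factors. Because $M_r\ge N$, the second moment of the integral is
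$$O\Big(\frac1N\cdot\frac{M_{r_1}}N\cdot\frac{M_{r_2}}N\Big)=O(M_3/N^2)=O(N^{-2\gamma_0}).\qquad\square$$

PROOF OF THEOREM 3.1(a). Write $A\lesssim A'$ if $A\le\ell^cA'$ for large $n$, with $c$ depending only on $d$. All bounds are uniform over $\mathcal N_b$ and over retained blocks. The number of retained blocks is $\lesssim1$. We may assume $\kappa>\eta$, since otherwise the claim is trivial.

*Step 1: regularity within a cell.* Hölder's inequality gives $\int_{-\infty}^t|f^{(i)}|\le J_r(f)F(t)^{1-1/r}$ for every $r$, and similarly in the upper tail. Hence, for $1\le i\le K$ and all $t$,
$$\int_{-\infty}^t|f^{(i)}|\le n^{o(1)}\{F(t)+n^{-2}\},\qquad\int_t^\infty|f^{(i)}|\le n^{o(1)}\{S(t)+n^{-2}\}.\tag{A.2}$$
The case $i=1$ shows that $\log(F+n^{-2})$ and $\log(S+n^{-2})$ have Lipschitz constants $n^{o(1)}$.

Retained cells lie within $O(\log^2n)$ of the origin. By (C2),
$$\big\|\mu\{(z+\cdot)/\ell\}-\mu(z/\ell)\big\|_{C^k(\mathcal Q)}\le n^{o(1)}\ell^{-\min(k,1)}.\tag{A.3}$$
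Put $P^-(y,x)=F\{y-\mu(x)\}$ and $P^+=1-P^-$. It follows that $P^\pm(y,x)+n^{-2}$ varies by a factor $1+o(1)$ as $x$ ranges over $A_z^*=(z+\mathcal Q)/\ell$, uniformly in $y$.

By (C2) and (C3), $|\mu|+|q|\le n^{o(1)}$ on retained blocks. A retained block is therefore visible whenever $\mathrm{logit}\,P^-(\tau_0,x)\ge j+1$ throughout $A_z$.

*Step 2: the estimated weights.* Bitouzé, Laurent and Massart (1999) proved that, for an absolute constant $c$ and all $x>0$,
$$P\Big\{\sqrt n\,\sup_tP(Y>t)\,|\hat G(t)-G(t)|>x\Big\}\le2.5\,e^{-2x^2+cx}.$$
Since $P(Y>\tau_0)$ is bounded below on $\mathcal N_b$, with probability tending to one
$$\sup_{t\le\tau_0}|G(t)/\hat G(t)-1|=O(n^{-1/2}\log n).$$

By (C1), $\|\varphi_z/a_z-1\|_{C^K(\mathcal Q)}=o(1)$. Also, the Taylor polynomial of the chosen degree approximates $\varphi_z$ in $C^K(\mathcal Q)$ to within $a_z/n$. Apply Bernstein's inequality to the cell frequencies and to the finitely many series coefficients of each cell. With probability tending to one,
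$$|\hat a_z-a_z|\le(a_z/n)^{1/2}\log n+n^{-1}\log^2n$$
in all retained cells, and
$$\|\hat\varphi_z-\varphi_z\|_{C^K(\mathcal Q)}=O\{(a_z/n)^{1/2}\log n\}$$
in those with $na_z\ge\ell/2$.

Condition on a first part with these properties, and put $N_{zj}=na_z\pi_j$. The first requirement in (4) then implies $N_{zj}\ge\ell/2$ and $\hat a_z/a_z=1+o(1)$. Conversely, it is implied by $N_{zj}\ge2\ell$.

The regression $\tilde P^\pm(y,x)=E\{D^\pm(y)|X=x\}$ is the integral of $f\{t-\mu(x)\}$ over $t\le y$ or $t>y$, against a weight $1+O(n^{-1/2}\log n)$ that does not depend on $x$. Differentiate under the integral with respect to the location, and use (A.2), (A.3) and the chain rule. For every $x\in A_z^*$ this gives
$$\tilde P^\pm=P^\pm\{1+O(n^{-1/2}\log n)\},\qquad\big\|\tilde P^\pm\{y,(z+\cdot)/\ell\}\big\|_{C^k(\mathcal Q)}\le2\{P^\pm(y,x)+n^{-2}\}.\tag{A.4}$$

*Step 3: acceptance.* Suppose that $N_{zj}\ge\ell/2$, and put $e_z=\log^2n/(na_z)$, so that $e_z=o(e^{-|j|})$. For each fixed $y\le\tau_0$, Bernstein's inequality and Step 1 give
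$$\tfrac12P^\pm(y,x)-e_z\le\hat P_z^\pm(y)\le2P^\pm(y,x)+e_z\qquad\text{for all }x\in A_z^*,\tag{A.5}$$
except with probability smaller than any power of $1/n$. We work on the event that (A.5) holds at $y=\tau_0$ in all such cells.

Consider $\hat P_z^-(\tau_0)-e^{j+4}\hat P_z^+(\tau_0)$. The terms $e_z$ contribute $o\{\min(1,e^j)\}$ to its bounds.

- If $\mathrm{logit}\,P^-(\tau_0,x)<j+1$ at some $x\in A_z$, then $2P^--\frac12e^{j+4}P^+\le-c\min(1,e^j)$ at that point, for a constant $c>0$. The difference is then negative.
- If $\mathrm{logit}\,P^-(\tau_0,x)\ge j+7$ at some $x\in A_z$, then $\frac12P^--2e^{j+4}P^+\ge c\min(1,e^j)$ at that point. The difference is then positive.

We conclude that:

(i) every accepted block is visible;

(ii) a retained block is accepted if $N_{zj}\ge2\ell$ and $\mathrm{logit}\,P^-(\tau_0,x)\ge j+7$ for some $x\in A_z$.

*Step 4: accuracy in an accepted block.* The functions $\Phi_j$ have derivatives up to order four bounded uniformly in $j$, and they are constant on $[3,\infty)$. Fix $y,y'$, and condition on a second part for which (A.5) also holds at these two points.

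Then $P^\pm(y,x)/s(y)\le21$ on $A_z^*$. If $s(y)>e^{-|j|}$, we also have $e^{|j|}P^\pm\ge P^\pm/s\ge4$. Whichever value $s(y)$ takes, therefore,
$$\Phi_j\{P^\pm(y,x)/s(y)\}=\Phi_j\{e^{|j|}P^\pm(y,x)\}=H_j(y,x).$$

In the rescaled variable, the four random measures have mean density
$$p=\frac{\varphi_z}{\hat\varphi_z}\Big(\frac{\tilde P^\pm(y,\cdot)}{s(y)},\frac{\tilde P^\pm(y',\cdot)}{s(y')}\Big).$$
By Step 2, $p$ takes values in $[0,30]^2$ and has bounded $C^k$ norm, and the point masses are $O(1/N_{zj})$. Step 2 also shows that $\int\omega\Phi(p)$ differs from $\Gamma_{zj}(y,y')$ by $O\{(na_z)^{-1/2}\log n\}$. Lemma 3.1 now shows that the expected error of $\hat\Gamma_{zj}(y,y')$ is $\lesssim N_{zj}^{-\gamma_0}$. Failure of (A.5) at $y$ or $y'$ adds a negligible amount, because the error is at most one.

Integrate over $y,y'$, and apply Markov's inequality and a union bound. By (i) and Lemma 2.1(b), with probability tending to one, all three quantities in (3) are estimated with error $\lesssim N_{zj}^{-\gamma_0}$ in every accepted block.

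*Step 5: combining the blocks.* Put $\gamma=\kappa-\eta$. By (C4) and independence, there is a constant $B$ such that, for all real $t$,
$$P\{\mu(X)>t-1\}^{1-\gamma}\le BF(\tau_0-t)^\gamma,\qquad S(t)^{1-\gamma}\le BP\{\mu(X)<\tau_0-t\}^\gamma.\tag{A.6}$$
For large $t$, this holds uniformly over $\mathcal N_b$ because $\mu$ and $q$ move by at most $b$ and (C4) allows any shift $c$. For the remaining $t$, the right sides are bounded below.

Consider two retained cells. Let $a=\min(a_z,a_{z'})$, and let $t$ be the supremum of $\mu$ over their union. By (A.3), $a\le P\{\mu(X)>t-1\}$. The band
$$j^*=\min\{0,\ \lfloor\mathrm{logit}\,F(\tau_0-t)\rfloor-7\}$$
satisfies $F(\tau_0-t)=O(\pi_{j^*})$.

If $na\pi_{j^*}\ge2\ell$, this band is retained and, by (ii), accepted with both cells. The band actually used is at least as heavy, so the errors in $\mu_z-\mu_{z'}$, $v_z$ and $v_{z'}$ are $\lesssim(na\pi_{j^*})^{-\gamma}$. If $na\pi_{j^*}<2\ell$, the same bound holds because the targets and the estimates are all $\lesssim1$ in absolute value. By (A.6),
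$$\min(a_z,a_{z'})\times\text{error}\ \lesssim\ n^{-\gamma}a^{1-\gamma}F(\tau_0-t)^{-\gamma}\ \lesssim\ n^{-\gamma}.\tag{A.7}$$

Next consider two retained bands. Let $\pi=\min(\pi_j,\pi_{j'})$, and define $t$ by $\mathrm{logit}\,F(t)=\max(j,j',0)+7$, so that $\pi=O\{S(t)\}$. Put $p_t=P\{\mu(X)<\tau_0-t\}$. Let $a$ be the largest probability of a retained cell that meets $\{\mu<\tau_0-t\}$, or zero if there is none. The discarded cells have total probability at most $n^{-2}$, so $p_t\lesssim a+n^{-2}$.

If $na\pi\ge2\ell$, this cell is accepted with both bands, and the cell actually used has probability at least $a/2$. The errors in $q_j-q_{j'}$, $\tilde v_j$ and $\tilde v_{j'}$ are then $\lesssim(np_t\pi)^{-\gamma}$. Otherwise $np_t\pi\lesssim1$, and the same bound is trivial. By (A.6),
$$\min(\pi_j,\pi_{j'})\times\text{error}\ \lesssim\ n^{-\gamma}\pi^{1-\gamma}p_t^{-\gamma}\ \lesssim\ n^{-\gamma}.\tag{A.8}$$

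The discarded cells and bands have probability $O(1/n)$. By the Cauchy–Schwarz inequality, they contribute $O(n^{-1/2})$ to (2). Replacing $a_z$ by $\hat a_z$ costs $\lesssim n^{-1/2}$. Summing (A.7) and (A.8) gives
$$|\hat V_\mu-V_\mu|+|\hat V_\varepsilon-V_\varepsilon|\lesssim n^{-\gamma}.$$
Finally, the Cramér–Rao inequality gives $V_\varepsilon\ge J_2(f)^{-2}$. The denominator of $\rho^2_{NP}$ is thus bounded below, and the claim follows. $\square$

PROOF OF THEOREM 3.1(b). Suppose that the data laws under two hypotheses are at total variation distance $o(1)$, while their values of $\rho^2_{NP}$ differ by more than $2n^{-\kappa'}$. Then every estimator errs by more than $n^{-\kappa'}$ with probability at least $1/2-o(1)$ under one of them. The same holds when one hypothesis is a mixture, provided that membership of $\mathcal N_b$ and the separation have prior probability tending to one.

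We give one construction for each possible value of $\kappa$. Throughout, $\ell=\lceil n^\eta\rceil$, and $\eta>0$ may be taken as small as we wish.

*The exponent $\gamma_1$.* Suppose $\gamma_1<1/2$, take $\gamma\in(\gamma_1,1)$, and define $t$ by $S_0(t)=n^{-\gamma}$. Compare the reference model with the one whose error is
$$\varepsilon'=\varepsilon+\ell^{-K-2}\chi\{\ell(\varepsilon-t)\}.$$
This map and its first $K+1$ derivatives differ from those of the identity by $O(1/\ell)$. By a change of variables, the new density has $J_r\le\{1+O(1/\ell)\}J_r(f_0)$ uniformly in $r$. The new model therefore lies in $\mathcal N_b$ for large $n$.

Since $\varepsilon'\ge\varepsilon$ and $C\le\tau$, the two observed samples coincide unless some subject has $\varepsilon>t$ and $\mu_0(X)<\tau-t$. By (C4), this has probability $o(1/n)$ for each subject. On the other hand, (A.2) gives $S_0(t+1/\ell)\ge S_0(t)/2$, and so
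$$\mathrm{var}(\varepsilon')-\mathrm{var}(\varepsilon)\ge2\,\mathrm{cov}(\varepsilon,\varepsilon'-\varepsilon)\ge(t-E\varepsilon)\,\ell^{-K-2}n^{-\gamma}.$$
Here $t\to\infty$. Taking $\gamma$ close to $\gamma_1$ and $\eta$ small covers every $\kappa'>\gamma_1$.

*The exponent $\gamma_2$.* Suppose $\gamma_2<1/2$ and take $\gamma_2<\gamma<\gamma'<1$. Choose $t$ with
$$P\{\mu_0(X)>t\}\le n^{-\gamma}\le P\{\mu_0(X)\ge t\}.$$
Then $t\to\infty$, and (C4) gives $F_0(\tau+1-t)\le n^{-(1-\gamma)}$ for large $n$. Some retained cell that meets $\{\mu_0\ge t\}$ satisfies $n^{-\gamma}\lesssim a_z$, and $\mu_0>t-1$ throughout that cell.

Let $g\ge0$ be a multiple of a fixed smooth bump, rescaled to this cell, with $Eg(X)=n^{-\gamma'}$. For small $\eta$ we have $\|g\|_{C^k}\to0$, so $(\mu_0+g,f_0)\in\mathcal N_b$. The perturbation raises $V_\mu$ by at least
$$2\{t-1-E\mu_0(X)\}\,Eg(X).\tag{A.9}$$

An observation is almost surely a function of $(X,C,\min(Y,\tau))$. By (A.2), the total variation distance for one observation is at most
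$$E\int_{-\infty}^\tau\big|f_0\{y-\mu_0(X)-g(X)\}-f_0\{y-\mu_0(X)\}\big|\,dy\le Eg(X)\int_{-\infty}^{\tau+1-t}|f_0'|\le n^{-1-(\gamma'-\gamma)+o(1)}.$$
This is $o(1/n)$, so every $\kappa'>\gamma_2$ is covered.

*The exponent $1/2$.* Fix a large $t$. Let $g$ be $n^{-1/2}/\ell$ times a fixed nonnegative smooth bump supported in $\{\mu_0>t\}$. The increase (A.9) applies again. Because $J_2(f_0)<\infty$, the squared Hellinger distance for one uncensored observation is $O(n^{-1}\ell^{-2})=o(1/n)$. This covers every $\kappa'>1/2$.

*The exponent $4k/(4k+d)$, when $k<d/4$.* We use a random regression function that mimics extra noise in a single observation. This device appears in the variance lower bounds of Shen et al. (2020) and Aronow and Lopatto (2026).

Put $h=n^{-2/(4k+d)}$ and $\alpha=h^k/\ell$. Take a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\psi(x-z)^2=1$. With independent standard normal variables $\xi_z$, define
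$$g(x)=\alpha\sin\Big\{\sum_{|z|_\infty\le n/h}\xi_z\,\psi(x/h-z)\Big\}.$$
With probability tending to one, $\|g\|_{C^k}=O\{\alpha(h^{-1}\log n)^k\}=o(1)$. For $|x|_\infty\le n-1$, the variable $g(x)$ has the law of $\alpha\sin\xi$ with $\xi$ standard normal. All the $X_i$ lie in this range with probability tending to one.

Compare the mixture over $(\mu_0+g,f_0)$ with the single model $(\mu_0,f_*)$, where $f_*$ is the density of $\varepsilon+\alpha\sin\xi$. Jensen's inequality gives $J_r(f_*)\le J_r(f_0)$, and quantiles move by at most $\alpha$. Hence $(\mu_0,f_*)\in\mathcal N_b$.

In the single model, $V_\varepsilon$ rises by a constant multiple of $\alpha^2$. In the mixture, $V_\mu$ changes by at least $2\,\mathrm{cov}_X(\mu_0,g)$. Values of $g$ at points more than $2h$ apart are independent, so this covariance has prior mean zero and prior variance $O(\alpha^2h^d)$. For small $\eta$, that variance is $o(\alpha^4)$. The two values of $\rho^2_{NP}$ are therefore separated by a constant multiple of $\alpha^2=n^{-\gamma_0}\ell^{-2}$, with prior probability tending to one.

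It remains to compare the uncensored samples. Condition on the covariates, and join two subjects if $|X_i-X_{i'}|_\infty\le2h$. Under either hypothesis, the residuals $Y_i-\mu_0(X_i)$ are independent across connected components. An isolated subject has the same law under both.

For fixed $r$, the expected number of connected sets of size $r$ is $O\{n(nh^d)^{r-1}\}$, and $nh^d$ is a negative power of $n$. With probability tending to one, all components thus have size bounded by a constant, and at most $\ell n^2h^d$ of them have more than one member.

On such a component, the residual vector has the form $\boldsymbol\varepsilon+\alpha\zeta$ under either hypothesis. Here $\boldsymbol\varepsilon$ has independent $f_0$ coordinates, and $\zeta$ is bounded, centered and independent of $\boldsymbol\varepsilon$. Let $p_s$ be the density of $\boldsymbol\varepsilon+s\zeta$, and let dots denote derivatives in $s$. Then $\dot p_0=0$ and
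$$\partial_s^2\sqrt{p_s}=\sqrt{p_s}\,\Big\{\frac{\ddot p_s}{2p_s}-\frac14\Big(\frac{\dot p_s}{p_s}\Big)^2\Big\}.$$
The two ratios are conditional expectations, given $\boldsymbol\varepsilon+s\zeta$, of $\zeta^T(\nabla^2p_0/p_0)(\boldsymbol\varepsilon)\zeta$ and $-\zeta^T(\nabla p_0/p_0)(\boldsymbol\varepsilon)$. By Jensen's inequality and $J_4(f_0)<\infty$, the display has bounded $L_2$ norm. Thus $\|\sqrt{p_\alpha}-\sqrt{p_0}\|_2=O(\alpha^2)$ under either hypothesis.

By the triangle inequality and subadditivity over components, the squared Hellinger distance between the two conditional laws is $O(\ell n^2h^d\alpha^4)=O(\ell^{-3})$. This covers every $\kappa'>\gamma_0$. $\square$

PROOF OF THEOREM 3.2. (a) Both measures are smooth functions of $E(Y)$, $\mathrm{var}(Y)$, $\mathrm{cov}\{Y,m(X)\}$ and the first two moments of $m(X)$. Their denominators are bounded below on $\mathcal N_b$. The moments of $m(X)$ are estimated by sample moments, and $\mathrm{var}(Y)$ by $\hat V_\mu+\hat V_\varepsilon$.

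For the mean, let $(z_0,j_0)$ maximize $\hat a_z\pi_j$ over accepted blocks. By (ii), the cell containing the origin is accepted with some fixed band, so $1\lesssim a_{z_0}\pi_{j_0}$. We have
$$E(Y)=(\mu_{z_0}+q_{j_0})+\sum_za_z(\mu_z-\mu_{z_0})+\sum_j\pi_j(q_j-q_{j_0}).$$
Step 4, (A.7) and (A.8) show that the plug-in estimate over retained indices has error $\lesssim n^{-\kappa+\eta}$.

For the covariance, use
$$\mathrm{cov}\{Y,m(X)\}=\sum_{z,z'}a_za_{z'}E_z[m(X)\{\mu(X)-\mu_{z'}\}].$$
If band $j$ is visible in both cells, the expectation in the summand equals
$$E_z\{m(X)\}(\tau_0-\mu_{z'}-q_j)-\int E_z\{m(X)H_j(y,X)H_j(\tau_0,X)\}\,dy.$$
Lemma 3.1 requires the weight only to be bounded. Step 4 therefore applies to the last integral, with $\omega$ multiplied by the rescaled $m$ and with truncation at $\pm\|m\|_\infty$. The integral of this weight estimates $E_z\{m(X)\}$ with error $\lesssim(na_z)^{-1/2}$. The argument for (A.7) now gives the same bound for the covariance.

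(b) Use the first three constructions in the proof of Theorem 3.1(b). The first raises $\mathrm{var}(Y)$ and leaves the nonzero covariance unchanged. In the second and third, the covariance changes by $O\{Eg(X)\}$, with a constant that does not depend on $t$, while $\mathrm{var}(Y)$ rises by at least (A.9). For large $t$ the latter effect dominates, so $\rho_m^2$ falls by at least a constant multiple of $Eg(X)$. The same separations therefore hold for $\rho_m^2$. $\square$

## References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23, 11–29.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré B* 35, 735–763.

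Chen, S., Dahl, G. B. and Khan, S. (2005). Nonparametric identification and estimation of a censored location-scale regression model. *Journal of the American Statistical Association* 100, 212–221.

Ding, Y. and Nan, B. (2015). Estimating mean survival time: when is it possible? *Scandinavian Journal of Statistics* 42, 397–413.

Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Annals of Statistics* 23, 1443–1473.

Graf, E., Schmoor, C., Sauerbrei, W. and Schumacher, M. (1999). Assessment and comparison of prognostic classification schemes for survival data. *Statistics in Medicine* 18, 2529–2545.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24, 485–507.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

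Korn, E. L. and Simon, R. (1990). Measures of explained variation for survival data. *Statistics in Medicine* 9, 487–503.

Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. *Econometrica* 70, 765–779.

Li, G. and Wang, X. (2016). Prediction accuracy measures for a nonlinear model and for right-censored time-to-event data. arXiv:1611.03063.

Rava, D. and Xu, R. (2020). Explained variation under the additive hazards model. arXiv:2003.09460.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Schemper, M. and Henderson, R. (2000). Predictive accuracy and explained variation in Cox regression. *Biometrics* 56, 249–255.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

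Van Keilegom, I. and Akritas, M. G. (1999). Transfer of tail information in censored regression models. *Annals of Statistics* 27, 1745–1784.
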